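# EXPONENTIAL COST OF AN UNDERESTIMATED PARAMETER IN SINGLE-STEP BAYESIAN SEARCH FOR THE MINIMUM OF A WIENER PROCESS

Claude

*Autonomous unpublished manuscript*

The single-step Bayesian method (SSBM) of [1], now known as expected improvement, models the minimized function by a Wiener process with a parameter $\sigma$. It converges for every $\sigma>0$, and [1] asks how its speed depends on $\sigma$. Simulations there, on realizations with true parameter $\sigma_0$, favored values well above $\sigma_0$. They led to the algorithm SSBMO, which estimates $\sigma_0$ once from $m$ equally spaced evaluations and sets $\sigma$ at seven times the estimate.

Later work has left the rate of this algorithm open. Convergence with parameters frozen after a first batch is covered by [2], without a rate. Sequential estimation can destroy convergence on specially chosen functions [3, 4]. The result closest to those below is the upper bound of [4], whose constant grows exponentially when $\sigma$ is too small. That bound concerns the worst case over a Hilbert-space ball, and it does not show that such growth occurs on realizations of the model. For Wiener realizations, nonadaptive methods have mean error at best of order $n^{-1/2}$, which the uniform grid attains [5]. Specially designed adaptive methods are much faster [6, 7].

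This article treats the question of [1] for exact evaluations of a Wiener realization on $[0,1]$. Let $\Delta_n$ be the error after $n$ evaluations, and let $M$ denote expectation. The following is proved, with absolute constants $C,C'$.

a) Underestimation has an exponential cost on typical realizations. Let $\sigma=\sigma_0/\kappa$ with $\kappa\to\infty$. For the first $\exp(\kappa/\log^C\kappa)$ evaluations the mean error stays above $\sigma_0/\log^C\kappa$, and with probability tending to one the error stays above $\sigma_0\exp(-\log^C\kappa)$. With $\sigma=\kappa\sigma_0$, both accuracies are reached within $\kappa^2\log^{C'}\kappa$ evaluations.

b) For every fixed $m$, the mean error of the SSBMO decreases only logarithmically:
$$(\log n)^{-m-o(1)}\le M\{\Delta_n\}/\sigma_0\le(\log n)^{-m/2+o(1)} .$$
In the mean it is therefore eventually far worse than the uniform grid, although its model is correct. The lower bound holds for every scale-equivariant choice of $\sigma$ made from the $m$ initial values and then frozen.

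c) If the same estimate is recomputed at every step, the mean error is $O(\exp(-n^{\delta}))$ for some $\delta>0$.

The exact power of $\log n$ in b) is not determined. The statements are asymptotic and their constants are large, so they do not contradict the short runs reported in [1].

## THE SEARCH METHOD AND AUXILIARY BOUNDS

Multiplying $f$ and $\sigma$ by the same number does not change the search. From now on $\sigma_0=1$, so $f$ is a standard Wiener process. Its minimum is $f^*=f(x^*)$. The letters $C$ and $p$ denote large and small positive absolute constants, which may change from line to line.

The search starts from the nodes $i/m$, $i=0,\dots,m$, with $m\ge1$ fixed. The case $m=1$ is the SSBM of [1]. An interval between neighboring nodes is called a *cell*. The least observed value is the *record*, and the error is the record minus $f^*$.

Consider a cell of length $h$ whose end values lie at *heights* $a,b\ge0$ above the record. Its largest mean improvement is
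$$\varphi(a,b,h)=\max_{0<t<1}\ \sigma v\,\psi\Big(\frac{\mu}{\sigma v}\Big),\qquad \mu=a(1-t)+bt,\quad v=\sqrt{ht(1-t)}, \tag{1}$$
where $\psi(z)=M\{\max(Z-z,0)\}$ and $Z$ is standard normal. Each step divides the cell with the largest $\varphi$ at its maximizing point, the leftmost point being taken in case of a tie. The new node is at distance at least $v^2$ from all older nodes. The number $c=2ab/h$ is called the *confidence* of the cell.

Three known facts are used.

(F1) Given the observations up to a stopping time, the pieces of $f$ over the cells are independent Brownian bridges. A bridge of length $h$ whose ends are at heights $a,b\ge0$ above a level goes below that level with probability $e^{-2ab/h}$ (see [6]).

(F2) For $D\ge1$, with probability at least $1-e^{-2D}$,
$$|f(x)-f(x')|\le C\sqrt{d\,(D+\log(1/d))},\qquad d=|x-x'|,$$
for all $x\neq x'$. This form of Lévy's modulus of continuity follows from a union bound over dyadic increments.

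(F3) Given the position and value of the minimum of a Brownian bridge, its two arcs, measured from the minimum, are independent three-dimensional Bessel bridges starting at zero [8]. Such a bridge is the norm of a three-dimensional Brownian bridge starting at the origin.

**LEMMA 1.** The function $\varphi$ does not increase in $a$ or $b$, and $\varphi(\rho a,\rho b,\rho^2h)=\rho\,\varphi(a,b,h)$. If $a+b>0$, the maximizing $t$ lies between $1/2$ and $a/(a+b)$. Moreover,
$$p\Big(1+\frac{a+b}{\sigma\sqrt h}\Big)^{-4}\le\frac{\varphi(a,b,h)}{\sigma\sqrt h\;e^{-c/\sigma^2}}\le1. \tag{2}$$

Proof. Monotonicity and scaling follow from (1). The location of $t$ was noted in [1]: $v$ increases toward $t=1/2$, and $\mu/v$ decreases toward $t=a/(a+b)$, where it equals $\sqrt{2c}$. For $z\ge0$,
$$p(1+z)^{-2}e^{-z^2/2}\le\psi(z)\le e^{-z^2/2},$$
which gives the upper bound in (2).

For the lower bound put $\alpha=a/(\sigma\sqrt h)$, $\beta=b/(\sigma\sqrt h)$ and $\theta=1/(1+\alpha+\beta)$. Replacing $\alpha,\beta$ by $\alpha'=\alpha+\theta$, $\beta'=\beta+\theta$ does not increase $\varphi$. At $t=\alpha'/(\alpha'+\beta')$ one has $\sqrt{t(1-t)}\ge\theta^2/2$. The argument of $\psi$ there is $z=2\sqrt{\alpha'\beta'}\le2/\theta$, and $z^2/2\le c/\sigma^2+2$. The lower bound follows. ∎

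For a level $\zeta$ below all observed values, let $c^\zeta$ be the confidence computed from the heights above $\zeta$. The sum of $1/c^\zeta$ over the cells is the quantity used in [6] to count nodes. Here it is controlled by a martingale.

**LEMMA 2.** There is an absolute constant $c_*$ with the following property. Fix $\zeta$ and the initial values, and let further nodes be chosen by any adaptive rule. Consider the event that at some time all observed values exceed $\zeta$, all cells have $c^\zeta\ge c_*$, and $\sum1/c^\zeta\ge T$. Its probability is at most $C^me^{-T/5}$.

Proof. Let $I_0$ be the modified Bessel function, and put
$$k_h(a,b)=\frac{\sqrt{ab}}{h}\,e^{-(a^2+b^2)/2h}I_0(ab/h),\qquad g(c)=\sqrt{\pi c}\;e^{-c/2}I_0(c/2).$$
The function $\sqrt{b/a}\,k_h(a,b)$ is the transition density of the two-dimensional Bessel process [9, Ch. XI]. Hence
$$\int_0^\infty k_{h_1}(a,y)\,k_{h_2}(y,b)\,dy=k_{h_1+h_2}(a,b).$$
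The ratio of $k_h(a,b)$ to the Gaussian transition density is $g(2ab/h)$. By (F1), the product of $g(c^\zeta)$ over the cells is therefore a martingale, provided it is set to zero once a value $\le\zeta$ is observed.

The function $g$ is bounded, and $g(c)=1+1/(4c)+O(c^{-2})$ as $c\to\infty$. Thus the martingale starts below $C^m$, and $\log g(c)\ge1/(5c)$ for $c\ge c_*$. The maximal inequality gives the result. ∎

## SEARCH WITH AN UNDERESTIMATED PARAMETER

The slowdown comes from nested restarts. For small $\sigma$ the cells are divided nearly in order of increasing confidence. When a cell of confidence $c$ yields a new record, the search remains inside it until the confidences there have been rebuilt almost to $c$. During this time smaller cells of nearly the same confidence are divided, and they may start similar searches of their own. It will be shown that these searches branch for about $1/\sigma$ generations, up to logarithmic factors.

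Put
$$\ell=\log(1/\sigma),\qquad\lambda=A\log\ell,\qquad\Lambda=\ell^{A'}/\sigma,\qquad\eta=100\,\sigma^2\Lambda .$$
The absolute constants $A$ and $A'$ are chosen in Lemmas 3 and 4, in this order. The constants $C,p$ in those lemmas do not depend on them. Throughout the section $\sigma$ is sufficiently small in terms of $m$. Note that $\eta\to0$ as $\sigma\to0$.

The *index* of a cell is $\omega=-\sigma^2\log\varphi$. The search divides a cell of least index, and the index of an undivided cell never decreases. By (2),
$$\omega\ge c+\sigma^2\log(1/\sqrt h)\ge c, \tag{3}$$
$$\omega\le c+\eta/4\qquad\text{if } h\ge e^{-5\Lambda}\text{ and } a,b\le1/\sigma. \tag{4}$$

To describe the search inside one cell, slightly more general initial data are needed. An *admissible start* consists of given values in $[0,\sigma^{-1/2}]$ at the nodes $i/m$, independent Brownian bridges between them, and the initial record $0$. This record need not be the value at a node.

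In this section, time $k$ means that $k$ further evaluations have been made, and step $k$ is the division made at time $k$. Let $y_k$ be the record and $\mathcal F_k$ the information at time $k$. Define
$$\tau(\gamma)=\min\{k\ge1:\ \text{all cells have index}\ge\gamma\text{ at time }k\}.$$
This time is finite, because an index below $\gamma$ bounds $v$ in (1) from below and so keeps the nodes apart.

Fix $\gamma\in[\lambda,2\lambda]$ and write $\tau=\tau(\gamma)$. Let $Q$ be the event that $y_\tau$ is the value at some node. The cell divided at a step $k$ with $1\le k<\tau$ is called an *anchor* if, with $a,b,c$ taken at that step:

(i) $\lambda/50\le c\le\lambda/2$;

(ii) for some $u>0$, all values observed in the closed cell up to time $\tau$ lie in $[y_k+u,\,y_k+3u]$;

(iii) $y_k-y_\tau\le\sigma^2a$.

**LEMMA 3.** Let $A$ be sufficiently large and $\ell^3\le L\le\Lambda$. Let $B$ be the event that $Q$ holds but there are fewer than $pL/\ell$ pairwise disjoint anchors of length at least $e^{-L}$. For a suitable $p$ and every admissible start, $P\{B\}\le e^{-pL/\ell}$.

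Proof. Let $G$ be the event that at time $\tau$ the point $x^*$ lies in a cell shorter than $e^{-L}$. Anchors are first found on $G$, and this restriction is then removed.

*1. Good scales.* Let $\Omega$ be the event that
$$|f(x)-f(x')|\le\sigma^{-1}\max(|x-x'|,e^{-L})^{1/2}\quad\text{for all }x,x', \tag{5}$$
and that $x^*$ is at distance more than $e^{-L/2}$ from the initial nodes.

The function $f$ is a Wiener process minus its interpolant at the initial nodes, plus the interpolant of the given values. Since $L=o(\sigma^{-2})$, (F2) shows that (5) fails with probability at most $e^{-2L}$. If (5) holds and $x^*$ is within $e^{-L/2}$ of an initial node, then $f$ nowhere falls more than $\sigma^{-1}e^{-L/4}$ below the value at that node. Applying (F1) to an adjacent cell gives $P\{\Omega^c\}\le e^{-L/5}$.

Put $J=\lfloor L/(18\ell)\rfloor$ and $\rho_j=e^{-L/2}\sigma^{9j}$, so that $\rho_J\ge e^{-L}$. For a given $j$ with $0\le j<J$, let
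$$r=\sigma^2\rho_j,\qquad V(\xi)=\frac{f(x^*+r\xi)-f^*}{\sqrt r}.$$
The *entry side* is the side of $x^*$ on which the search, continued indefinitely, first places a node with $|\xi|<1$. If there is no such node, take the right side. The entry side is determined by $x^*$ and by $f$ outside $(x^*-r,x^*+r)$.

With an absolute constant $K\ge1$, consider the conditions
$$V(\xi)\le K|\xi|\qquad(|\xi|\ge1), \tag{6}$$
$$V(\xi)\le5K,\qquad V(\xi)^2\le\tfrac{\lambda}{200}\max(|\xi|,\sigma^5)\qquad(|\xi|\le1), \tag{7}$$
$$V(\xi)\le2K\ \ (|\xi|\le1,\text{ entry side}),\qquad V(\xi)\ge4K\ \ (\tfrac14\le|\xi|\le\tfrac34,\text{ other side}). \tag{8}$$
Call $j$ *good* if they hold in the range $\sigma^7\le|\xi|\le\sigma^{-2}$, that is, at distances from $\rho_{j+1}$ to $\rho_j$. On $\Omega$, inequality (5) extends them to all $\xi$.

Let $\mathcal G_j$ be generated by $x^*$, $f^*$ and $f$ outside $(x^*-\rho_j,x^*+\rho_j)$. Whether $j$ is good is $\mathcal G_{j+1}$-measurable. Consider the $\mathcal G_j$-event that $x^*$ is farther than $\rho_0$ from the initial nodes and $V(\pm\sigma^{-2})\le\sigma^{-2}$. It contains $\Omega$. On this event, $j$ is good with conditional probability at least an absolute constant $p_0>0$, for the following reasons.

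By (F3), on each side $V$ is the norm of a three-dimensional Brownian bridge whose mean has slope at most $1$. For a three-dimensional Wiener process $W$, the variable $\sup_{\xi\ge1}|W(\xi)|/\xi$ is finite. So $K$ can be fixed in such a way that (6) holds in the required range with probability at least $1/2$.

Now condition also on $V(\xi)$ for $|\xi|\ge1$, which fixes the entry side. The two inner arcs are norms of independent bridges of unit length, ending at vectors of length at most $K$. Condition (8) and the first part of (7) hold if these bridges stay within $K/2$ of suitable polygonal paths of bounded slope. By the Cameron–Martin formula, the probability of this is bounded below by an absolute constant. By a union bound over dyadic ranges of $|\xi|$, the second part of (7) fails with probability at most $C\ell e^{-p\lambda}$. This tends to zero if $A$ is large, and the claim follows.

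Azuma's inequality now shows that the probability that $\Omega$ holds with fewer than $p_0J/2$ good values of $j$ is at most $e^{-pJ}$.

*2. On $\Omega\cap Q\cap G$, each good $j$ gives an anchor.* Measure lengths in units of $r$ and values in units of $\sqrt r$, which leaves confidences unchanged. On $Q$ the record is at least $f^*$, so heights are at most the corresponding values of $V$. On $G$, a node with $|\xi|<1$ appears by time $\tau$. From that moment on, the record exceeds $f^*$ by at most $2K$.

After that moment, let the ends of the cell containing $x^*$ be at distances $d_1\le d_2$ from $x^*$, so $d_1<1$. If $d_2\ge1$, then (6) and (7) give $c\le10K^2$. If $\sigma^5\le d_2<1$, then (7) gives $c\le\lambda/100$. In both cases the index is below $\lambda/50$, by (4). Therefore
$$\text{if all indices are}\ge\lambda/50,\text{ then }d_2<\sigma^5\text{ and the record exceeds }f^*\text{ by at most }\sigma^2. \tag{9}$$

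Let $\xi_0$ be the point with $|\xi_0|=1/2$ opposite the entry side, and put $w=400K^2/\lambda\le1/5$. By (9), at time $\tau$ a node separates $\xi_0$ from $x^*$. If the cell containing $\xi_0$ has length $h$, its heights are thus at most $5K$ and $5K(1+h)$. If $h>w$, its confidence is at most $50K^2+\lambda/8$, which contradicts (4) and the definition of $\tau$. Hence $h\le w$.

Let $I$ be the first cell containing $\xi_0$ whose length is at most $w$, and let $h'>w$ be the length of its parent. The end that $I$ shares with its parent lies where $V\ge4K$. When the parent was divided, this end had height at least $2K$, and the other end had height at most $5K(1+h')$. Lemma 1 gives
$$|I|\ge\frac{2h'}{7+5h'}\ge\frac w4 .$$
From then until time $\tau$, all values on $I$ lie between $2K$ and $5K$ above the record. So the confidence of $I$ lies between $8K^2/w=\lambda/50$ and $200K^2/w=\lambda/2$. By (4), $I$ is divided before $\tau$. Conditions (i) and (ii) hold, and (iii) follows from (3) and (9).

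The anchors found for different $j$ are disjoint, and their true lengths exceed $e^{-L}$. If $p$ in the definition of $B$ is small enough, then
$$P\{B\cap G\}\le e^{-p_1L/\ell} \tag{10}$$
with an absolute constant $p_1>0$.

*3. Removal of $G$.* Suppose that all heights at time $\tau$ are at most $1/\sigma$. On $Q$ this follows from (5). Let $\zeta$ be the multiple of $e^{-2L}$ for which $e^{-2L}\le y_\tau-\zeta<2e^{-2L}$.

Cells with $h\ge e^{-5L}$ have $c^\zeta\ge c\ge\lambda-1$, by (4). Shorter cells have $c^\zeta\ge2e^L$. There are at most $2\sigma^{-1}e^{2L}$ possible values of $\zeta$. By Lemma 2, $\sum1/c^\zeta\le20L$ outside an event of probability $e^{-L}$.

Let $B'\in\mathcal F_\tau$ be the part of $B$ on which the height bound and this last bound hold. Then $P\{B\setminus B'\}\le2e^{-L}$. On $B'$, cells with $h\ge e^{-L}$ satisfy $c^\zeta\le c+1$, so
$$\sum_{h\ge e^{-L}}e^{-c}\le\lambda e^{1-\lambda}\sum\frac1{c^\zeta}\le C\lambda e^{-\lambda}L .$$
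On $Q$ one has $f^*<y_\tau$ almost surely. So $G$ holds if $f$ stays above $y_\tau$ on all cells with $h\ge e^{-L}$. By (F1),
$$P\{G\mid\mathcal F_\tau\}\ge\exp(-C\lambda e^{-\lambda}L)\quad\text{on }B'.$$
Together with (10), this gives $P\{B'\}\le\exp(C\lambda e^{-\lambda}L-p_1L/\ell)$. For $A\ge2$ one has $\ell\lambda e^{-\lambda}\to0$, and the lemma follows. ∎

Call a cell *balanced* if $1/300\le a/b\le300$. A balanced cell with $c\le2\lambda$ has $a,b\le\sqrt{300\lambda h}$ and is divided at some $t\in[1/301,300/301]$. Its division therefore gives a new record with probability at least $2q$, where
$$q=e^{-C_1\lambda}=\ell^{-C_1A}$$
and $C_1$ is absolute. A step $k$ with $1\le k<\tau(\gamma)$ is called a *$\gamma$-hit* if it divides a balanced cell with $c\ge\gamma-\eta$.

**LEMMA 4.** Let $A'$ be sufficiently large and $\lambda+\eta\le\gamma\le2\lambda$. For every admissible start, the probability that $Q$ holds and there is no $\gamma$-hit is at most $q^4$.

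Proof. The proof shows that changing the value observed in any one anchor would produce a hit.

Suppose that step $k$ divides a cell $I$ with
$$h\ge e^{-\Lambda},\qquad 1/3\le a/b\le3,\qquad\lambda/50\le c\le\lambda/2. \tag{11}$$
The *outer search* starts from the state at time $k$, ignores $I$, and runs until all its cells have index at least $\gamma$. Let $B_k$ be the event that:

- $1\le k<\tau$, condition (11) holds, and no hit precedes step $k$;
- the outer search divides no balanced cell with confidence at least $\gamma-\eta$;
- the outer search lowers the record by at most $\sigma^2a$.

Given $\mathcal F_k$, this event is independent of $f$ inside $I$.

Values observed in an anchor never change the record. So if $I$ is an anchor, the real steps outside $I$ between times $k$ and $\tau$ are exactly those of the outer search. Hence $B_k$ holds whenever there is no hit and $I$ is an anchor of length at least $e^{-\Lambda}$.

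Under (11), the two parts of $I$ have lengths $h_1,h_2\ge h/4$. If the new value is at height $Y>0$, the smaller of their confidences is $\nu Y$, where
$$\nu=2\min(a/h_1,b/h_2),\qquad \frac{c}{\max(a,b)}\le\nu\le\frac{4c}{\min(a,b)} .$$
Let $U_k$ be the event $\gamma-\eta\le\nu Y\le\gamma-\eta/2$. On $U_k$ one has $\min(a,b)/2\le Y\le100\max(a,b)$, so both parts are balanced. They remain balanced when the record falls.

The variable $Y$ is normal, with mean between $a$ and $b$ and standard deviation of order $\sqrt h$. Both $a$ and $b$ are of order $\sqrt{\lambda h}$. Consequently
$$P\{U_k\mid\mathcal F_k\}\ge\eta e^{-C\lambda}.$$

On $B_k\cap U_k$, the real search after step $k$ follows the outer search until it divides one of the two parts of $I$. Meanwhile the smaller confidence of the parts grows by at most $C\lambda\sigma^2<\eta/4$. By (4), one part keeps an index below $\gamma$, so one of the parts is divided before $\tau$. That step is a hit, and it is the first hit.

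The cell divided at the first hit has only one parent. The events $B_k\cap U_k$ are therefore disjoint, and
$$1\ge\sum_kP\{B_k\cap U_k\}\ge\eta e^{-C\lambda}\sum_kP\{B_k\}.$$
Markov's inequality and Lemma 3 with $L=\Lambda$ bound the probability in question by
$$e^{-p\Lambda/\ell}+\frac{\ell e^{C\lambda}}{p\,\eta\Lambda}.$$
Since $\eta\Lambda=100\,\ell^{2A'}$ and $e^{C\lambda}=\ell^{CA}$, this is at most $q^4$ when $A'$ is large. ∎

**LEMMA 5.** Let $N=\lceil q^{-2}\rceil$, let $j\ge1$ be an integer, and let $\lambda+jN\eta\le\gamma\le2\lambda$. For every admissible start,
$$P\{y_1\text{ is the value at a node, and }\tau(\gamma)<2^j\}\le3q^2 .$$

Proof. The proof is by induction on $j$. Let $I$ be a balanced cell with $\lambda+(j-1)N\eta\le c\le2\lambda$. Rescaled to unit length, with the current record as zero, it is an admissible start with $m=1$. Let $\tau_I$ be the time $\tau(c)$ for this start. Then
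$$P\{\tau_I\ge2^{j-1}\}\ge q. \tag{12}$$
For $j=1$ this is trivial. For $j>1$, the first division gives a record with probability at least $2q$, so the induction hypothesis gives the bound $2q-3q^2\ge q$.

Suppose that the search divides $I$ at step $k$, when $I$ has index $\omega$. All other cells have index at least $\omega$, then and later. A cell inside $I$ whose rescaled index is below $c$ has true index below $c+\sigma^2\log(1/\sqrt{|I|})$, which is at most $\omega$ by (3). Hence the steps $k,\dots,k+\tau_I-1$ are all made inside $I$, they coincide with the rescaled search, and their indices are at most $\omega$.

Put $\gamma_i=\gamma-(N-i)\eta$ for $i=0,\dots,N$. Suppose that $y_1$ is the value at a node, so that the same is true of all later records. By Lemma 4, outside an event of probability $Nq^4\le2q^2$, there is a $\gamma_i$-hit for each $i=1,\dots,N$.

Let $I_i$ be the cell divided at the first $\gamma_i$-hit. Its confidence and its index both lie in $[\gamma_{i-1},\gamma_i)$. So its $\tau_{I_i}$ steps all lie in the time interval $[\tau(\gamma_{i-1}),\tau(\gamma_i))$. These intervals are disjoint, whence
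$$\tau(\gamma)\ge\sum_{i=1}^N\tau_{I_i}.$$

Let $\chi_i=1$ if there is no $\gamma_i$-hit or if $\tau_{I_i}\ge2^{j-1}$, and let $\chi_i=0$ otherwise. This variable is known at time $\tau(\gamma_i)$. By (12) and (F1), it equals $1$ with probability at least $q$ given $\mathcal F_{\tau(\gamma_{i-1})}$. Thus
$$P\Big\{\sum\chi_i\le1\Big\}\le(1+Nq)(1-q)^{N-1}\le q^2 .$$
If all the hits occur and $\sum\chi_i\ge2$, then $\tau(\gamma)\ge2^j$. ∎

**THEOREM 1.** There is an absolute constant $C$ with the following property. Fix $m$, let the search use $\sigma=1/\kappa$, and let
$$m\le n\le\exp(\kappa/\log^C\kappa).$$
Then, uniformly in such $n$,
$$P\{\Delta_n\ge\exp(-\log^C\kappa)\}\to1\qquad(\kappa\to\infty), \tag{13}$$
and for all $\kappa\ge\kappa_0(m)$,
$$M\{\Delta_n\}\ge P\{\Delta_n\ge1\}\ge\log^{-C}\kappa. \tag{14}$$
Inequality (14) also holds conditionally on any initial values with $\max_i|f(i/m)|\le1$.

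Proof. Condition on the initial values and subtract their minimum from $f$. With probability tending to one this gives an admissible start, and its record is the value at a node. Put $\tau=\tau(2\lambda)$. Since $N\eta\le\sigma\ell^{C}$, Lemma 5 with $j=\lfloor\lambda/(N\eta)\rfloor$ gives
$$P\{\tau\ge n\}\ge1-3q^2\to1. \tag{15}$$
The error does not increase with time, so it suffices to bound it from below at time $\tau$ or at time $n$.

To prove (13), apply Lemma 3 with $L=\ell^{200A+3}$. With probability tending to one there are at least $pL/\ell$ disjoint anchors of length at least $e^{-L}$. For each of them, (i) and (ii) imply $u\ge e^{-L}$.

Take a cell lying in such an anchor at time $\tau$. Its heights are at most $4u$. When its parent was divided, the parent had confidence below $2\lambda$, and its heights were at least $u$ with ratio at most $3$. By Lemma 1, the cell has length at least $u^2/(4\lambda)$. By (F1), $f$ falls below $y_\tau-u$ on it with conditional probability at least $e^{-200\lambda}$. Hence the conditional probability of an error below $e^{-L}$ at time $\tau$ is at most
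$$(1-\ell^{-200A})^{pL/\ell}\to0.$$
Together with (15), this proves (13).

To prove (14), let the shifted initial values lie in $[0,2]$. Consider the event that $-1\le f\le5$ on $[0,1]$ and $f\ge3$ on the middle half of $[0,1/m]$. Its probability is at least some $p_m>0$ depending only on $m$.

On this event, follow the cells containing the point $1/(2m)$. The first of them that is shorter than $1/\lambda$, if there is one, shares with its parent an end of height at least $3$. All heights are at most $6$, so by Lemma 1 its length is at least $1/(3\lambda)$. Its confidence is at least $18\lambda$, so it is not divided before $\tau$.

By (15), with probability at least $p_m/2$ there is thus, at time $n$, a cell of length at least $1/(3\lambda)$ with heights at most $6$. This is an $\mathcal F_n$-event. On it, (F1) shows that $f$ falls below $y_n-1$ with conditional probability at least $e^{-294\lambda}=\ell^{-294A}$. This proves the conditional form of (14). The unconditional form follows because $P\{\max|f|\le1\}>0$. ∎

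## UPPER BOUND ON THE ERROR

From here on, $k$ counts all evaluations. The parameter may now vary: after $k$ evaluations the search uses a value $\sigma_k>0$ determined by them.

**THEOREM 2.** There is an absolute constant $C$ with the following property. Let $0<s_1\le1\le s_2\le\infty$, $D\ge C$, $n\ge2m$, and
$$n\ge\min\Big\{\exp(CD/s_1^2),\ \ s_2^2\,(D/s_1)^{C/s_1^2}\Big\}. \tag{16}$$
Then
$$P\{\Delta_n>e^{-D},\ \text{and } s_1\le\sigma_k\le s_2\text{ for all }n/2\le k<n\}\le e^{-D}. \tag{17}$$

Proof. Assume the event in (17) and the inequality in (F2). The steps with $n/2\le k<n$ will be counted, and their number will contradict (16).

At each such step, the ends of the cell containing $x^*$ lie more than $e^{-D}$ above $f^*$. By (F2), this cell has $h\ge e^{-3D}$, $a,b\le C\sqrt{Dh}$ and $c\le CD$. By (2), the largest $\varphi$ is at least $\sigma_ke^{-R}$, where $R=C_2D/s_1^2$ and $C_2\ge1$ is absolute. At the chosen point, (1) therefore gives
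$$v\ge e^{-R},\qquad\mu\le s_2v\sqrt{2R}. \tag{18}$$
The new nodes are at least $e^{-2R}$ apart, so there are at most $e^{2R}+1$ such steps. This settles the first case of (16).

For the second case, fix a power of two $s$ and consider the steps with $s\le v<2s$. At most $2R$ values of $s$ occur. Put $z=sR^{7/s_1^2}$, and at each such step let $\zeta$ be the largest multiple of $s$ lying at least $z$ below the record.

At such a step every cell has $c^\zeta\ge2\log R$. Otherwise some cell has $h\ge z^2/\log R$ and $c\le2\log R$. Then $\min(a,b)\le\sqrt{h\log R}$, and (F2) gives $a+b\le C\sqrt{Rh}$. By (2), this cell has
$$\varphi/\sigma_k\ge p\,z\,(\log R)^{-1/2}R^{-4-2/s_1^2}>2s.$$
This is impossible, because the largest value of $\varphi/\sigma_k$ is at most $v<2s$.

There are at most $e^{2R}$ possible levels $\zeta$. Apply Lemma 2 to each of them with $m=1$, treating the interior initial nodes as chosen after the node $1$. Outside an event of probability $Ce^{-3R}$, all the steps considered satisfy
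$$\sum1/c^\zeta\le25R. \tag{19}$$
It follows that $\sum e^{-c^\zeta}\le50R^{-1}\log R\le1/2$. By (F1), the conditional probability that the current error exceeds $2z$ is at most $1/2$.

Group into stages the steps with $s\le v<2s$ at which this conditional probability is at most $1/2$. A new stage begins at the first such step at which the record has fallen by more than $2z$ since the previous stage began. Given the past at its beginning, a stage is followed by another with probability at most $1/2$. So there are at most $5R$ stages, outside an event of probability $2^{-4R}$.

Suppose that a stage has $n'$ steps. Let $\zeta$ be the level at its last step, and let $\bar f$ be the piecewise-linear interpolant at that time. The $n'-1$ earlier nodes of the stage are at least $s^2$ apart. By (F2), each new value differs from its conditional mean by at most $Cv\sqrt R$. With (18), the values at these nodes are at most $\zeta+4z+Cs_2s\sqrt R$. By (F2) again, a bound of the same form holds for $\bar f$ within $s^2/2$ of each of them. Integrating over each cell and using (19),
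$$50R\ge\sum\frac2{c^\zeta}=\int_0^1\frac{dx}{(\bar f(x)-\zeta)^2}\ge\frac{(n'-1)\,s^2}{C(z^2+s_2^2s^2R)} .$$
Thus $n'\le s_2^2R^{C/s_1^2}$. Summing over the stages and over $s$ contradicts the second case of (16), if its constant is large enough.

The excluded events have total probability at most $e^{-2D}+2R(Ce^{-3R}+2^{-4R})\le e^{-D}$. ∎

Since $\Delta_n\le-f^*$ and $M\{(f^*)^2\}=1$, the Cauchy–Schwarz inequality turns (17) into
$$M\big\{\Delta_n\,;\ s_1\le\sigma_k\le s_2\text{ for }n/2\le k<n\big\}\le2e^{-D/2}. \tag{20}$$
Taking the largest $D$ permitted by (16) gives the following.

**COROLLARY.** For a constant parameter, $\kappa\ge1$ and $n\ge2m$,
$$M\{\Delta_n\}\le Cn^{-p/\kappa^2}\quad(\sigma=1/\kappa),\qquad\quad M\{\Delta_n\}\le C\exp\big(-(n/\kappa^2)^p\big)\quad(\sigma=\kappa).$$

Remark. Consider the number of evaluations needed to pass the accuracies in Theorem 1. For $\sigma=\kappa$ it is at most $\kappa^{2+o(1)}$. For $\sigma=1/\kappa$ it lies between $\exp(\kappa^{1-o(1)})$ and $\exp(\kappa^{2+o(1)})$, and the gap between these exponents remains open. This asymmetry supports the advice of [1] to choose $\sigma$ above the estimate of $\sigma_0$.

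## ESTIMATION OF THE PARAMETER

The SSBMO evaluates $f$ at the points $i/m$ and from then on uses $\sigma=\beta\bar\sigma$, with $\beta=7$ and
$$\bar\sigma^2=\sum_{i=1}^m\big(f(i/m)-f((i-1)/m)\big)^2.$$
More generally, let $\sigma=S(f(1/m),\dots,f(1))$. The rule $S$ is called *scale-equivariant* if it is measurable, is positive away from the origin, and satisfies $S(\rho y)=\rho S(y)$ for $\rho>0$. For such a rule the search does not depend on the units in which $f$ is measured.

**THEOREM 3.** Fix $m\ge1$ and a scale-equivariant rule $S$, and keep the resulting $\sigma$ throughout the search. For all sufficiently large $n$,
$$M\{\Delta_n\}\ge(\log n)^{-m}(\log\log n)^{-Cm}.$$
If $\sigma=\beta\bar\sigma$ with a fixed $\beta>0$, and in particular for the SSBMO, then also
$$M\{\Delta_n\}=O\Big(\Big(\frac{\log\log n}{\log n}\Big)^{m/2}\Big).$$

Proof. Let $C_3$ be the constant of Theorem 1, and put
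$$s=(\log n)^{-1}(\log\log n)^{-C_3-1}.$$
For large $n$ and $s/2\le\sigma\le s$, the number $n$ lies in the range of that theorem.

The set $\{1/2\le S\le1\}$ has positive Lebesgue measure, because its dilates by powers of two cover $\mathbb R^m\setminus\{0\}$. Take a bounded subset of positive measure and dilate it by $s$. The initial values have a Gaussian density, which is bounded below near the origin. They therefore fall in the dilated set with probability at least a constant times $s^m$. On this set $s/2\le\sigma\le s$ and $\max_i|f(i/m)|\le1$. The conditional form of (14) gives the lower bound.

For the upper bound, take $D=m\log\log n$, $s_1^2=CD/\log n$ and $s_2=\infty$, so that (16) holds. By (20), the event $\sigma\ge s_1$ contributes at most $2(\log n)^{-m/2}$ to the mean error.

The variable $m\bar\sigma^2$ has the $\chi^2$ distribution with $m$ degrees of freedom, so $P\{\sigma<s_1\}=O(s_1^m)$. The error is at most the largest deviation of $f$ from its initial interpolant. This deviation is independent of the initial values and has finite mean. Hence the event $\sigma<s_1$ contributes $O(s_1^m)$. ∎

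Neither a larger factor $\beta$ nor a larger fixed $m$ restores even a power rate. Updating the estimate removes the difficulty. After $k\ge m$ evaluations, with ordered nodes $0=x_0^k<\dots<x_k^k=1$, the maximum likelihood estimate is given by
$$\hat\sigma_k^2=\frac1k\sum_{i=1}^k\frac{\big(f(x_i^k)-f(x_{i-1}^k)\big)^2}{x_i^k-x_{i-1}^k}.$$
For $k=m$ it coincides with $\bar\sigma^2$.

**THEOREM 4.** Fix $m\ge1$ and $\beta>0$, and let the search use $\sigma_k=\beta\hat\sigma_k$. There is $\delta=\delta(\beta)>0$ such that
$$M\{\Delta_n\}=O\big(\exp(-n^\delta)\big).$$

Proof. Each new evaluation increases $k\hat\sigma_k^2$ by $Z^2$, where $Z$ is the deviation of the new value from its conditional mean, divided by $v$. By (F1), these variables are independent and standard normal, however the nodes are chosen. So $k\hat\sigma_k^2$ has the $\chi^2$ distribution with $k$ degrees of freedom.

It follows that $1/2\le\hat\sigma_k\le2$ for all $k\ge n/2$, outside an event of probability $Ce^{-pn}$. By the Cauchy–Schwarz inequality, that event contributes an exponentially small amount to the mean error. On its complement apply (20) with $s_1=\min(1,\beta/2)$, $s_2=\max(1,2\beta)$ and $D=2n^\delta$. If $\delta$ is small enough, the second case of (16) holds for all large $n$. ∎

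Remark. Theorem 4 concerns Wiener realizations. It is compatible with the examples of [3, 4], in which sequential estimation fails on particular deterministic functions.

## LITERATURE CITED

1. A. G. Zhilinskas, "Single-step Bayesian search method for an extremum of functions of a single variable," Kibernetika, No. 1, 139–144 (1975).
2. E. Vazquez and J. Bect, "Convergence properties of the expected improvement algorithm," arXiv:0712.3744; J. Statist. Plann. Inference, 140, 3088–3095 (2010).
3. M. Locatelli, "Bayesian algorithms for one-dimensional global optimization," J. Global Optim., 10, 57–76 (1997).
4. A. D. Bull, "Convergence rates of efficient global optimization algorithms," J. Mach. Learn. Res., 12, 2879–2904 (2011).
5. K. Ritter, "Approximation and optimization on the Wiener space," J. Complexity, 6, 337–364 (1990).
6. J. M. Calvin, M. Hefter, and A. Herzwurm, "Adaptive approximation of the minimum of Brownian motion," J. Complexity, 39, 17–37 (2017).
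7. J.-B. Grill, M. Valko, and R. Munos, "Optimistic optimization of a Brownian," Advances in Neural Information Processing Systems, 31 (2018).
8. S. Asmussen, P. Glynn, and J. Pitman, "Discretization error in simulation of one-dimensional reflecting Brownian motion," Ann. Appl. Probab., 5, 875–896 (1995).
9. D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, Berlin (1999).
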